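# Sample Splitting as a Regularization Parameter Choice: Sharp Conditions for Convergence and Order Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear ill-posed problems with uniformly bounded point evaluations, sampled at random points of unknown distribution, with i.i.d. errors having a finite fourth moment. Tikhonov regularization, Landweber iteration or a similar filter method is applied to one half of the sample. Its parameter is chosen from a dyadic grid in $[1/n,1]$ by minimizing the prediction error on the other half. We ask when this rule converges in probability in the norm of the solution space.

Under a regularity condition on the singular values that covers polynomial up to exponential decay, convergence for every solution is equivalent to a Muckenhoupt condition. For superexponential decay and Gaussian errors, the rule diverges for some solution. If the ratios of consecutive singular values are bounded and the method has sufficient qualification, the rule is order optimal on Hölder source sets exactly when the decay is of polynomial type. No further assumption is made on the design or the singular functions.

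## 1 Introduction

The problem is to recover an element $f^\dagger$ of a separable Hilbert space $H$ from the observations

$$Y_i=(Kf^\dagger)(X_i)+\epsilon_i,\qquad i=1,\dots,2n. \tag{1}$$

The following assumptions hold throughout.

- $(Kf)(x)=\langle f,k_x\rangle$, where $x\mapsto k_x$ is measurable and $\|k_x\|\le1$.
- The $X_i$ are i.i.d. with an arbitrary unknown distribution $\mu$.
- The $\epsilon_i$ are i.i.d. and independent of the design. They have mean zero, unknown variance $\sigma^2>0$ and a finite fourth moment.
- With $K:H\to L^2_\mu$, the operator $\Sigma=K^*K$ has infinitely many positive eigenvalues $s_1\ge s_2\ge\dots$, with orthonormal eigenvectors $u_j$, and $f^\dagger\in\mathcal N(K)^\perp$.

The $s_j$ are the squared singular values of $K$, and $\sum_js_j\le1$.

For $\lambda\in\{1,\frac12,\frac14,\dots\}$ let $h_\lambda:[0,1]\to[0,1]$ be measurable filter functions with

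$$\frac{s}{s+\lambda}\le h_\lambda(s)\le\frac s\lambda,\qquad h_\lambda\le h_{\lambda/2}. \tag{2}$$

Examples are Tikhonov regularization, $h_\lambda(s)=s/(s+\lambda)$, and $1/\lambda$ steps of Landweber iteration, $h_\lambda(s)=1-(1-s)^{1/\lambda}$. Put $g_\lambda(s)=h_\lambda(s)/s$, $g_\lambda(0)=1/\lambda$ and $r_\lambda=1-h_\lambda$. The first half of the sample yields the estimates

$$\hat f_\lambda=g_\lambda(S)\,\frac1n\sum_{i\le n}Y_ik_{X_i},\qquad S=\frac1n\sum_{i\le n}k_{X_i}\otimes k_{X_i}. \tag{3}$$

Let $\Lambda_n$ be the set of powers of two in $[1/n,1]$. Splitting the sample means taking

$$\hat f=\hat f_{\hat\lambda},\qquad \hat\lambda\in\operatorname*{argmin}_{\lambda\in\Lambda_n}\ \sum_{i>n}\big(Y_i-(K\hat f_\lambda)(X_i)\big)^2, \tag{4}$$

with any measurable way of breaking ties.

Kaltenbacher and Walk [9] brought distribution-free regression estimation to bear on (1). They proved convergence of a partitioning method under an a priori parameter choice, and named a posteriori choice by cross-validation or sample splitting as the first open direction. The difficulty is that (4) measures $K(\hat f_\lambda-f^\dagger)$, whereas convergence is wanted in $H$. We treat this question for the filter methods (3). For the usual types of decay, our results give the following answers.

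| $s_j\asymp$ | Convergent for every $f^\dagger$ | Order optimal |
|---|---|---|
| $j^{-1}\log^{-2}(j+1)$ | no | no |
| $j^{-p}$, $p>1$ | yes | yes, given enough qualification |
| $\exp(-cj^p)$, $0<p\le1$ | yes | no |
| $\exp(-cj^p)$, $p>1$, Gaussian errors | no | not studied |

For the prediction error, the theory of such rules is well developed; see [5, 7] and, for recent work on generalized cross-validation, [15]. For the error in $H$, the closest results concern white noise or fixed design and polynomial decay. They are due to Lukas [14], Li and Werner [12], and Jahn and Kirilin [8]. Difficulties with prediction-based rules were pointed out in [13, 17]. For random design, the minimax rates in $H$ are given in [3], and adaptation up to logarithmic factors has been obtained by balancing principles that use bounds on the noise [2]. We know of no earlier theorem giving convergence of (4) in $H$ for exponentially ill-posed problems, or a necessary and sufficient condition for it.

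Our proofs use relative perturbation bounds for $S$, as in [3, 4], and Kneip's idea of ordered families [11]. Muckenhoupt conditions were used by Kindermann and Neubauer [10] as noise conditions for heuristic rules. The main new step is the estimate (16) below. It controls the validation error down to $\lambda=1/n$, where $S+\lambda$ need not be close to $\Sigma+\lambda$.

## 2 Convergence analysis

### 2.1 Main results

Define

$$M(\lambda)=\#\{j:s_j\ge\lambda\},\qquad A(\lambda)=\sum_{s_j\ge\lambda}\frac1{s_j},\qquad V(\lambda)=\sum_j\frac{s_j}{(s_j+\lambda)^2}.$$

In each of the following conditions, $C_0\ge2$ is some constant. The first is a regularity condition:

$$\lambda A(\lambda)\le C_0\,\#\{j:\lambda\le s_j\le C_0\lambda\}\qquad(0<\lambda\le s_1). \tag{5}$$

It excludes large gaps and sudden drops in the density of the spectrum. The second is the Muckenhoupt condition

$$\sum_{s_j<\lambda}s_j\le C_0\lambda^2A(\lambda)\qquad(0<\lambda\le s_1). \tag{6}$$

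**Theorem 1.** *Assume (5). Then $\|\hat f-f^\dagger\|\to0$ in probability for every $f^\dagger$ if and only if (6) holds.*

**Theorem 2.** *If $s_{j+1}/s_j\to0$ and the errors are Gaussian, then there is an $f^\dagger$ with*

$$\limsup_{n\to\infty}P\{\|\hat f-f^\dagger\|\ge\sigma\}>0 .$$

We say that the decay is of *polynomial type* if

$$s_j\le C_0s_{2j}\qquad(j\ge1), \tag{7}$$

$$\sum_{j>m}s_j\le C_0\,m\,s_m\qquad(m\ge1). \tag{8}$$

For $\nu,R>0$ let $\mathcal F=\{\Sigma^\nu z:\|z\|\le R\}$. Our benchmark is the worst-case mean squared error on $\mathcal F$ of the optimally truncated singular value decomposition in white noise of level $\sigma/\sqrt n$:

$$\rho_n=\min_{m\ge0}\Big(R^2s_{m+1}^{2\nu}+\frac{\sigma^2}n\sum_{j\le m}\frac1{s_j}\Big). \tag{9}$$

For $s_j\asymp j^{-p}$, this is the minimax rate $n^{-2p\nu/(2p\nu+p+1)}$ of [3]. The qualification we need is

$$(s+\lambda)^{\nu+1/2}\,r_\lambda(s)\le C_0\lambda^{\nu+1/2}. \tag{10}$$

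It follows from (2) if $\nu\le1/2$, and it holds for all $\nu$ for Landweber iteration.

**Theorem 3.** *Let $\nu,R>0$.*

*(i) Assume (7), (8) and (10). Then for each $\eta>0$ there is a $C$ such that*

$$\limsup_{n\to\infty}\ \sup_{f^\dagger\in\mathcal F}P\{\|\hat f-f^\dagger\|^2>C\rho_n\}\le\eta .$$

*(ii) Assume that $\sup_js_j/s_{j+1}<\infty$ and that (7) or (8) fails. Then this upper limit is at least $1/2$ for every $C$.*

**Remark 1.** Halving $\lambda$ multiplies $V(\lambda)$ by at most 4, and

$$V(\lambda)\le A(\lambda)+\lambda^{-2}\sum_{s_j<\lambda}s_j\le4V(\lambda). \tag{11}$$

So (6) says that $V\le CA$ on $(0,s_1]$. Condition (5) puts an eigenvalue in every interval $[\lambda,C_0\lambda]$ with $\lambda\le s_1$.

Condition (7) gives $M(C_0\lambda)\le M(\lambda)/2$. It therefore implies (5) and

$$\lambda A(\lambda)\asymp M(\lambda),\qquad M(\lambda/L)\ge cL^{c}M(\lambda)\qquad(\lambda\le s_1,\ L\ge1). \tag{12}$$

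Under (7), conditions (6) and (8) are equivalent. To see this, take $m=M(\lambda)+1$ in (8), and let $\lambda\downarrow s_m$ in (6).

### 2.2 The approximation error and the propagated noise

Since $k_{X_i}\in\mathcal N(K)^\perp$ almost surely, we may assume that $K$ is injective. We rescale so that $\sigma=1$, and write $f$ for $f^\dagger$.

Fix $\eta\in(0,1)$. A statement is called *likely* if it fails with probability at most an absolute multiple of $\eta$. Each proof combines a bounded number of likely statements. Constants $c,C>0$ may depend on $\eta$, the error distribution, the sequence $(s_j)$, and $\nu,R,C_0$. They do not depend on $n$, $f$ or the grid points.

For a positive operator $B$, write $B_\lambda=B+\lambda$ and $\|z\|_B^2=\langle z,Bz\rangle$. Filters are applied to $S$, whose eigenvalues we denote by $\hat s_1\ge\hat s_2\ge\dots$. Put

$$\xi=n^{-1/2}\sum_{i\le n}\epsilon_ik_{X_i},\qquad w_\lambda=g_\lambda\xi,\qquad b_\lambda=\sqrt n\,r_\lambda f,\qquad\beta(\lambda)=\|b_\lambda\|^2_{S_\lambda}.$$

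Then $\sqrt n(\hat f_\lambda-f)=w_\lambda-b_\lambda$. Let $S'$ and $\xi'$ be the analogues of $S$ and $\xi$ for the second half of the sample. Up to a term independent of $\lambda$, the criterion in (4) equals

$$J(\lambda)=\|w_\lambda-b_\lambda\|^2_{S'}-2\langle\xi',w_\lambda-b_\lambda\rangle . \tag{13}$$

In the norms $\|\cdot\|$, $\|\cdot\|_S$ and $\|\cdot\|_{S_\alpha}$, the vector $b_\lambda$ grows and $w_\lambda$ shrinks as $\lambda$ increases. From (2) we get

$$\frac1{s+\lambda}\le g_\lambda(s)\le\frac2{s+\lambda},\qquad r_\lambda(s)\le\frac\lambda{s+\lambda},\qquad s(s+\alpha)g_\lambda(s)^2\le1+\frac\alpha\lambda. \tag{14}$$

Let $E_X$ and $\operatorname{Var}_X$ be conditional on all design points. The fourth moment assumption gives, for vectors $z$ and bounded operators $B$ depending only on the design,

$$E_X\langle\xi,z\rangle^4\le C\|z\|_S^4,\quad E_X\langle\xi,B\xi\rangle=\operatorname{tr}(BS),\quad \operatorname{Var}_X\langle\xi,B\xi\rangle\le C\|S^{1/2}BS^{1/2}\|_{HS}^2. \tag{15}$$

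The same holds for $\xi'$ and $S'$, also conditionally on $\xi$.

For $\alpha\le\lambda$ define

$$G_\alpha(\lambda)=\sum_j\min\Big\{\frac{s_j^2}{\alpha^2},\,1,\,\frac\lambda{s_j}\Big\},\qquad \hat G_\alpha(\lambda)=\operatorname{tr}(h_\alpha^2-h_\lambda^2),$$

where $\lambda=\infty$ is allowed in $G_\alpha$. Put $\delta=\eta/3200$, and call $\alpha\in\Lambda_n$ *admissible* if $V(\alpha)\le\delta n$.

**Lemma 1.** *Let $\alpha$ be admissible. There is a likely event $\Omega_\alpha$, depending only on the design, on which the following hold for all grid points $\lambda\ge\alpha$.*

*(i) $\frac{39}{40}\Sigma_\lambda\le S_\lambda\le\frac{41}{40}\Sigma_\lambda$. In particular, $|\hat s_j-s_j|\le(s_j+\alpha)/40$.*

*(ii) $S'=S+S_\alpha^{1/2}FS_\alpha^{1/2}$ with $\|F\|_{HS}\le\frac1{12}$ and $\|F\|_{HS}^2\le CV(\alpha)/n$. In particular, $S'\le2S_\alpha$.*

*(iii) $\operatorname{tr}(SS_\alpha^{-2})\le CV(\alpha)$.*

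*(iv) $\hat G_\alpha(\lambda)\le C(1+G_\alpha(\lambda))$.*

*Proof.* By independence and $\|k_x\|\le1$,

$$E\|\Sigma_\alpha^{-1/2}(S-\Sigma)\Sigma_\alpha^{-1/2}\|_{HS}^2\le\frac1nE\langle k_{X_1},\Sigma_\alpha^{-1}k_{X_1}\rangle^2\le\frac1nE\|\Sigma_\alpha^{-1}k_{X_1}\|^2=\frac{V(\alpha)}n .$$

So it is likely that this norm and its analogue for $S'$ are both at most $(2V(\alpha)/\eta n)^{1/2}\le1/40$. This gives (i) and (ii).

Let $m=M(\alpha)$. By (i), the first $m$ eigenvalues contribute at most $4V(\alpha)$ to the trace in (iii). By Ky Fan's principle, the others contribute at most $\alpha^{-2}\sum_{j>m}\langle Su_j,u_j\rangle$. This has mean at most $4V(\alpha)$, so Markov's inequality gives (iii).

For (iv), use $h_\alpha^2-h_\lambda^2\le\min\{2r_\lambda,h_\alpha^2\}$. For $j\le m$ we have $2r_\lambda(\hat s_j)\le4\min\{1,\lambda/s_j\}$. Moreover,

$$\|SS_\alpha^{-1}-\Sigma\Sigma_\alpha^{-1}\|_{HS}=\alpha\|S_\alpha^{-1}(S-\Sigma)\Sigma_\alpha^{-1}\|_{HS}\le1 .$$

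Comparing the Hilbert–Schmidt distances of $SS_\alpha^{-1}$ and $\Sigma\Sigma_\alpha^{-1}$ from the operators of rank at most $m$ gives

$$\sum_{j>m}h_\alpha(\hat s_j)^2\le8+8\sum_{j>m}s_j^2/\alpha^2 .\qquad\square$$

For $z\in H$ put $\kappa_z(\lambda)=\lambda\langle z,\Sigma_\lambda^{-1}z\rangle$. This is at most $\|z\|^2$, and it decreases to zero as $\lambda\downarrow0$.

**Lemma 2.** *On $\Omega_\alpha$, the following hold for all grid points $\lambda\ge\alpha$ and all $z\in H$.*

*(i) $\|r_\lambda z\|^2_{S_\lambda}\le2\lambda\kappa_z(\lambda)$. In particular, $\beta(\lambda)\le2n\lambda\kappa_f(\lambda)$.*

*(ii) $\|b_\lambda\|_{S'}^2\ge\frac14\|b_\lambda\|^2_{S_\alpha}-\frac43\beta(\alpha)$.*

*(iii) If $s_j\ge\alpha$, then $|\langle r_\lambda z-z,u_j\rangle|\le\|z\|\sqrt{2s_j/\lambda}$ and $\|z\|^2_{S_\alpha}\ge\frac12s_j\langle z,u_j\rangle^2$.*

*Proof.* Part (i) follows from (14) and $S_\lambda^{-1}\le2\Sigma_\lambda^{-1}$.

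Since $r_\alpha\ge1/2$ on $[0,\alpha/2]$, splitting the spectrum at $\alpha/2$ gives $\alpha\|b_\lambda\|^2\le4\beta(\alpha)+2\|b_\lambda\|_S^2$. Hence $\|b_\lambda\|_S^2\ge\frac13\|b_\lambda\|^2_{S_\alpha}-\frac43\beta(\alpha)$, and Lemma 1(ii) yields (ii).

Part (iii) follows from $\|h_\lambda u_j\|^2\le\langle Su_j,u_j\rangle/\lambda$ and Lemma 1(i). □

**Lemma 3.** *If $\alpha$ is admissible, it is likely that*

$$V(\alpha)^{1/2}-C\alpha^{-1/2}\le\|w_\alpha\|\le CV(\alpha)^{1/2}.$$

*Proof.* The upper bound follows from (14), (15) and Lemma 1(iii).

For the lower bound, put $Z=\epsilon_1\Sigma_\alpha^{-1}k_{X_1}$. The variable $\|\Sigma_\alpha^{-1}\xi\|^2$ has mean $V(\alpha)$. Its variance is at most

$$n^{-1}E\|Z\|^4+2\|\operatorname{Cov}Z\|_{HS}^2\le\frac{CV(\alpha)}{n\alpha^2}+\frac{2V(\alpha)}\alpha\le\frac{CV(\alpha)}\alpha .$$

So $\|\Sigma_\alpha^{-1}\xi\|\ge V(\alpha)^{1/2}-C\alpha^{-1/2}$ is likely. On $\Omega_\alpha$,

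$$E_X\|(S_\alpha^{-1}-\Sigma_\alpha^{-1})\xi\|^2=\|S_\alpha^{-1}(S-\Sigma)\Sigma_\alpha^{-1}S^{1/2}\|_{HS}^2\le C/\alpha .$$

Finally, $\|w_\alpha\|\ge\|S_\alpha^{-1}\xi\|$ by (14). □

Call a finite family $(z_i)$ in a Hilbert space with norm $|\cdot|$ *ordered* if $|z_i-z_l|^2\le\big||z_i|^2-|z_l|^2\big|$ for all $i,l$. If $\phi_\lambda\ge0$ is monotone in $\lambda$, then the family $\phi_\lambda(S)z$ is ordered for $\|\cdot\|_{S_\alpha}$. The next lemma is a fourth moment version of the type of estimate used in [11].

**Lemma 4.** *Let $(z_i)$ be ordered, and let $Z$ be a random linear functional with $EZ(z)^4\le C|z|^4$. For fixed $\gamma>0$, it is likely that $|Z(z_i)|\le\gamma|z_i|^2+C/\gamma$ for all $i$.*

*Proof.* An $x$-separated subset of $\{0\}\cup\{z_i:|z_i|^2\le T\}$ has at most $1+T/x^2$ points. The chaining inequality [16, Section 2.2] bounds the $L^4$ norm of the maximum of $|Z|$ on this set by

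$$C\int_0^{\sqrt T}(1+T/x^2)^{1/4}\,dx\le C\sqrt T .$$

Apply Markov's inequality with $T=2^ly/\gamma$, and sum over $l\ge0$. The probability that $|Z(z_i)|>\gamma|z_i|^2+y$ for some $i$ is then at most $C(\gamma y)^{-2}$. □

### 2.3 Estimates for the validation error

**Proposition 1.** *Let $\alpha$ be admissible, $D=\alpha V(\alpha)$ and $W(\lambda)=\|w_\alpha\|_S^2-\|w_\lambda\|_S^2$. Each of the following statements about $\lambda\in\Lambda_n$ is likely.*

*For all $\lambda\le\alpha$,*

$$J(\lambda)-J(\alpha)\ge-C\Big(\beta(\alpha)+\sqrt{(1+D)\log(2n\alpha)}\Big). \tag{16}$$

*For one prescribed $\lambda\ge\alpha$,*

$$J(\alpha)-J(\lambda)\ge\tfrac12\hat G_\alpha(\lambda)-C\big(1+\|b_\lambda\|^2_{S_\alpha}\big). \tag{17}$$

*For all $\lambda\ge\alpha$,*

$$J(\lambda)-J(\alpha)\ge\tfrac1{32}\|b_\lambda\|^2_{S_\alpha}-11\beta(\alpha)-C\big(G_\alpha(\lambda)+\log^2(2\lambda/\alpha)\big), \tag{18}$$

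$$J(\lambda)-J(\alpha)\ge\tfrac1{32}\|b_\lambda\|^2_{S_\alpha}-11\beta(\alpha)-C\big(1+D+W(\lambda)\big). \tag{19}$$

*Proof.* Condition on a design in $\Omega_\alpha$. Put $\omega=w_\lambda-w_\alpha$, $\pi=b_\lambda-b_\alpha$ and $d=\omega-\pi$. By (13),

$$J(\lambda)-J(\alpha)=\|d\|_{S'}^2-2\langle d,S'b_\alpha\rangle-2\langle\xi',d\rangle-2\langle\pi,S'w_\alpha\rangle+2\langle\omega,S'w_\alpha\rangle. \tag{20}$$

Write $\langle\xi',d\rangle=Z_\lambda\|d\|_{S'}$ and $\langle\pi,S'w_\alpha\rangle=Z'_\lambda\|\pi\|_{S_\alpha}$, with $0/0=0$. By (14), (15) and $S'\le2S_\alpha$, the variables $Z_\lambda$ and $Z'_\lambda$ have bounded fourth moments. Since $\|b_\alpha\|_{S'}^2\le2\beta(\alpha)$,

$$J(\lambda)-J(\alpha)\ge\tfrac12\|d\|_{S'}^2-8\beta(\alpha)-4Z_\lambda^2-2|Z'_\lambda|\,\|\pi\|_{S_\alpha}+2\langle\omega,S'w_\alpha\rangle. \tag{21}$$

*Proof of (16).* There are $\ell\le\log_2(2n\alpha)$ grid points $\lambda\le\alpha$. For these, $\|\pi\|^2_{S_\alpha}\le\beta(\alpha)$. By the fourth moment bound, $\max_\lambda(Z_\lambda^2+Z_\lambda'^2)\le C\sqrt\ell$ is likely.

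The quadratic form $\langle\omega,S'w_\alpha\rangle$ has mean

$$\operatorname{tr}\big(S'\cdot Sg_\alpha(g_\lambda-g_\alpha)\big)\ge0,$$

because both factors are positive operators. For its variance, insert Lemma 1(ii) into (15). We have $0\le(h_\lambda-h_\alpha)h_\alpha\le r_\alpha h_\alpha\le2\alpha s/(s+\alpha)^2$. Together with (14), this gives

$$\operatorname{Var}_X\langle\omega,S'w_\alpha\rangle\le C\Big(\alpha\operatorname{tr}(SS_\alpha^{-2})+\Big(1+\frac\alpha\lambda\Big)\|F\|_{HS}^2\Big)\le CD .$$

The last step uses $\lambda\ge1/n$ and $\|F\|_{HS}^2\le CV(\alpha)/n$. So it is likely that all $\ell$ forms are at least $-C\sqrt{\ell D}$, and (16) follows from (21).

*Quadratic forms for $\lambda\ge\alpha$.* Write $\hat G=\hat G_\alpha(\lambda)$. For a function $\phi$ with $0\le\phi\le3g_\alpha$, let

$$Q_\phi=\langle(g_\alpha-g_\lambda)\xi,\,S'\phi(S)\xi\rangle .$$

We have

$$(h_\alpha-h_\lambda)s\phi\le3(h_\alpha^2-h_\lambda^2),\qquad(s+\alpha)\phi\le6,\qquad\|h_\alpha-h_\lambda\|^2_{HS}\le\hat G .$$

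Hence (14), (15) and Lemma 1(ii) give

$$\big|E_XQ_\phi-\operatorname{tr}\big((h_\alpha-h_\lambda)S\phi\big)\big|\le\hat G^{1/2},\qquad |E_XQ_\phi|+\operatorname{Var}_XQ_\phi\le C(1+\hat G). \tag{22}$$

*Proof of (17).* Put $U(t)=\|b_t\|_{S'}^2+2\langle b_t,\xi'-S'w_t\rangle$. Then

$$J(\alpha)-J(\lambda)=Q_{g_\alpha+g_\lambda}+2\langle\xi',\omega\rangle+U(\alpha)-U(\lambda).$$

For $\phi=g_\alpha+g_\lambda$, the trace in (22) equals $\hat G$. Also $E_X\langle\xi',\omega\rangle^2=E_XQ_{g_\alpha-g_\lambda}\le C(1+\hat G)$. So it is likely that the first two terms add up to at least $\hat G-C(1+\hat G)^{1/2}$. Finally, $E_X|U(t)|\le C(1+\|b_\lambda\|^2_{S_\alpha})$ for $t\in\{\alpha,\lambda\}$.

*Proof of (18).* Now $\|\pi\|_{S_\alpha}\le\|b_\lambda\|_{S_\alpha}$. Since $d=\omega+b_\alpha-b_\lambda$, Lemma 2(ii) gives

$$\tfrac12\|d\|^2_{S'}\ge\tfrac1{16}\|b_\lambda\|^2_{S_\alpha}-\tfrac73\beta(\alpha)-\|\omega\|^2_{S'}. \tag{23}$$

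Inserting this into (21), we obtain

$$J(\lambda)-J(\alpha)\ge\tfrac1{32}\|b_\lambda\|^2_{S_\alpha}-11\beta(\alpha)-4Z_\lambda^2-32Z_\lambda'^2-Q_{3g_\alpha-g_\lambda}.$$

For $\lambda=2^i\alpha$, apply Chebyshev's inequality to $Z_\lambda$, $Z'_\lambda$ and $Q_{3g_\alpha-g_\lambda}$, each with exceptional probability $\eta/(1+i)^2$. Then (22) and Lemma 1(iv) give (18).

*Proof of (19).* The first two terms of (20) add up to at least $\frac12\|d\|_{S'}^2-4\beta(\alpha)$, and (23) applies again. As $\lambda\ge\alpha$ varies, the families $\pi$ and $\omega$ are ordered. By Lemma 4 it is likely that, for all $\lambda\ge\alpha$,

$$2|\langle\pi,\xi'-S'w_\alpha\rangle|\le\tfrac1{32}\|b_\lambda\|^2_{S_\alpha}+C,\qquad|\langle\xi',\omega\rangle|\le\|\omega\|^2_{S_\alpha}+C .$$

For the second inequality we also condition on $\xi$. Moreover,

$$|\langle\omega,S'w_\alpha\rangle|\le W(\lambda)+\|\omega\|_{S_\alpha}\|FS_\alpha^{1/2}w_\alpha\|,\qquad E_X\|FS_\alpha^{1/2}w_\alpha\|^2\le1 .$$

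It remains to use $\|\omega\|^2_{S_\alpha}\le W(\lambda)+\alpha\|w_\alpha\|^2$ and Lemma 3. □

### 2.4 Convergence and rates

**Proposition 2.** *Assume (5) and (6). There are constants $L_0$ and $C$ with the following property. Let $\alpha$ be admissible, let $L\ge L_0$ be a power of two with $L\alpha\le s_1$, and let $t\ge\alpha$ be a grid point. Then it is likely that*

$$\alpha V(\alpha)+\log L>C\big(\log(2n\alpha)+\beta(L\alpha)\big) \tag{24}$$

*implies*

$$n\|\hat f-f\|^2\le C\Big(V(\alpha)+\frac{\beta(t)+G_t(\infty)+\log^2(2/t)}t\Big). \tag{25}$$

*Proof.* Put $D=\alpha V(\alpha)$. By (5), (6) and Remark 1, the interval $[\alpha,L\alpha/8]$ contains at least $c(D+\log L)$ eigenvalues $s_j$. On $\Omega_\alpha$ the corresponding $\hat s_j$ lie in $[\alpha/2,L\alpha/4]$, where $h_\alpha\ge1/3$ and $h_{L\alpha}\le1/4$. Therefore

$$\hat G_\alpha(L\alpha)\ge c(D+\log L).$$

Add (16) and (17), the latter at $L\alpha$, and use Young's inequality on the square root. For all $\lambda\le\alpha$ this gives

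$$J(\lambda)-J(L\alpha)\ge c(D+\log L)-C\big(\log(2n\alpha)+\beta(L\alpha)\big).$$

So (24) implies $\hat\lambda>\alpha$. Lemma 3 then gives $\|w_{\hat\lambda}\|^2\le\|w_\alpha\|^2\le CV(\alpha)$.

If $\hat\lambda\le t$, then $t\|b_{\hat\lambda}\|^2\le\beta(t)$. Otherwise apply (18) with $t$ in place of $\alpha$. Since $J(\hat\lambda)\le J(t)$,

$$t\|b_{\hat\lambda}\|^2\le C\big(\beta(t)+G_t(\infty)+\log^2(2/t)\big).\qquad\square$$

*Proof of sufficiency in Theorem 1.* Fix $0<\delta'\le\delta$ and a power of two $t\le1$. Let $\alpha$ be the smallest element of $\Lambda_n$ with $V(\alpha)\le\delta'n$. Then $\alpha\to0$, and $D=\alpha V(\alpha)\ge c$ by (5).

Either $n\alpha<2$ or $V(\alpha)>\delta'n/4$. In both cases $n\alpha\le C'D$, where $C'$ depends on $\delta'$. Consequently,

$$\log(2n\alpha)\le\log(2C'D),\qquad\beta(L\alpha)\le2LC'D\,\kappa_f(L\alpha).$$

Choose $L$ so large that $x/2+\log L>C\log(2C'x)$ for all $x>0$. Since $\kappa_f(L\alpha)\to0$, condition (24) holds for large $n$. By (25), it is likely that

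$$\|\hat f-f\|^2\le C\big(\delta'+\kappa_f(t)\big)+o(1).$$

Here $C$ does not depend on $\delta'$ or $t$, and both can be taken arbitrarily small. Since $\eta$ is arbitrary, the assertion follows. □

*Proof of Theorem 3(i).* By Remark 1, conditions (5) and (6) hold, and

$$\lambda V(\lambda)\asymp G_\lambda(\infty)\asymp M(\lambda)\asymp M(\lambda/2)\qquad(\lambda\le s_1).$$

Let $t$ be the smallest grid point with $nR^2t^{2\nu+1}\ge M(t)$. For large $n$ we have $nt^{2\nu+1}\asymp M(t)$. Since $1\le M(t)\le1/t$,

$$cn^{-1/(2\nu+1)}\le t\le Cn^{-1/(2\nu+2)}.$$

By (12), $M(t)/\log^2n\to\infty$. Considering $m<M(t)$ and $m\ge M(t)$ separately in (9) shows that $\rho_n\ge ct^{2\nu}$.

Next, $\|S_t^{-\nu}\Sigma^\nu\|\le C$ is likely. For $\nu\le1/2$, this follows from Lemma 1(i) and the operator monotonicity of $s^{2\nu}$. For $\nu>1/2$, use the standard inequality (see [1, 3])

$$\|S^\nu-\Sigma^\nu\|\le C\|S-\Sigma\|_{HS}^{\min\{\nu,1\}},$$

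together with $E\|S-\Sigma\|^2_{HS}\le1/n$ and the lower bound on $t$. By (10) we obtain, uniformly on $\mathcal F$,

$$\beta(t)\le Cnt^{2\nu+1}\le CM(t).$$

Take $\alpha=t/L$. By (12), $\alpha V(\alpha)\ge cL^cM(t)$, so (24) holds for a sufficiently large fixed $L$ and all large $n$. Also $V(\alpha)\le L^2V(t)\le CL^2nt^{2\nu}=o(n)$, so $\alpha$ is admissible. Now (25) gives $\|\hat f-f\|^2\le Ct^{2\nu}\le C\rho_n$. □

### 2.5 Divergence and loss of optimality

From now on $\eta$ is fixed so small that the likely statements used in each proof hold together with probability at least $1/2$. Put $\Gamma(\lambda)=G_\lambda(\lambda)$.

**Lemma 5.** *Assume (5).*

*(i) There is a $p\in(0,1)$ such that $G_\alpha(\lambda)\le C\,\Gamma(\alpha)(\lambda/\alpha)^{1-p}$ for all grid points $\alpha\le\lambda$.*

*(ii) If (6) fails, then $1\le\Gamma(s)=o(sV(s))$ along a sequence of eigenvalues $s\to0$.*

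*Proof.* By (5), $A(2C_0t)\le(1-C_0^{-2})A(t)$. Hence $A(t)\le C(\alpha/t)^pA(\alpha)$ for $t\ge\alpha$ and some $p\in(0,1)$. Part (i) follows from $\alpha A(\alpha)\le\Gamma(\alpha)$ and

$$G_\alpha(\lambda)\le\Gamma(\alpha)+2\sum_{t\in\Lambda_n\cap[\alpha,\lambda]}tA(t).$$

For (ii), suppose that $\lambda V(\lambda)\le C\Gamma(\lambda)$ on $(0,s_1]$. For $0<\gamma<1$,

$$\Gamma(\lambda)\le\lambda A(\gamma\lambda)+4\gamma\lambda V(\lambda).$$

For small fixed $\gamma$ this gives $V(\gamma\lambda)\le\gamma^{-2}V(\lambda)\le C'A(\gamma\lambda)$, which implies (6). So if (6) fails, $\Gamma(\lambda)=o(\lambda V(\lambda))$ along a sequence $\lambda\to0$. Replacing $\lambda$ by an eigenvalue in $[\lambda,C_0\lambda]$ changes both sides by bounded factors. □

*Proof of necessity in Theorem 1.* For $s$ in the sequence of Lemma 5(ii), put

$$a^2=\max\Big\{\Big(\frac{\Gamma(s)}{sV(s)}\Big)^{1/2},\ \frac1{\log(1/s)}\Big\}\to0,\qquad q=p/6 .$$

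For each $i\ge0$ with $(2C_0)^is\le s_1$, select one eigenvalue in $[(2C_0)^is,\,C_0(2C_0)^is]$. Define

$$\varphi_s=a\sum_{j\text{ selected}}(s/s_j)^qu_j,\qquad\text{so that }\|\varphi_s\|\le Ca .$$

Let $f=\sum_s\varphi_s$, summed over a sparse subsequence. Each $\varphi_s$ is a finite combination of eigenvectors. We can therefore choose the subsequence so that $\|f\|\le1$ and, for each of its members $s$:

- the sum $f_-$ of the earlier terms satisfies $\kappa_{f_-}(\lambda)\le\lambda\log(1/s)$ for all $\lambda$;
- the sum of the later terms has norm at most $s$.

Then $f_0=f-\varphi_s$ has nonnegative coefficients, and $\kappa_{f_0}(\lambda)\le4\lambda\log(1/s)$ for $\lambda\ge s$.

Let $\alpha$ be the largest power of two not exceeding $\gamma s$, with a small constant $\gamma$ fixed below. Take $n=\lceil V(\alpha)/\delta\rceil$. As $s\to0$ we have $n\alpha\to\infty$ and $\Gamma(s)=o(nsa^2)$. In particular, $\alpha$ is admissible.

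We first bound the approximation error from below. Given a grid point $\lambda=ys$ with $y\ge1$, take a selected eigenvalue $s_j\asymp sy^{1-4q}$. By Lemma 2(i) and (iii),

$$\langle r_\lambda\varphi_s,u_j\rangle\ge cay^{-q}-Cay^{-2q},\qquad\langle r_\lambda f_0,u_j\rangle\ge-C\min\Big\{y^{-2q},\sqrt{\lambda\log(1/s)}\Big\}.$$

The minimum is $o(ay^{-q})$, uniformly in $y$. To see this, use its first entry if $y\ge s^{-1/4}$ and its second entry otherwise. Hence there is a constant $y_0$ such that

$$\|b_\lambda\|^2_{S_\alpha}\ge c\,nsa^2y^{1-p}\qquad(y\ge y_0).$$

Let $\lambda_0$ be the first grid point that is at least $y_0s$. Then $\kappa_f(\lambda_0)\le Ca^2$, and thus $\beta(\alpha)\le C\gamma nsa^2$. None of these constants depends on $\gamma$. By (18) and Lemma 5(i), for all $\lambda\ge\lambda_0$,

$$J(\lambda)-J(\alpha)\ge\big(c\,nsa^2-C_\gamma\Gamma(s)\big)y^{1-p}-C\gamma\,nsa^2 .$$

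This is positive if $\gamma$ is fixed small enough and $s$ is small. So $\hat\lambda<\lambda_0$. By monotonicity and Lemmas 2(i) and 3,

$$\|\hat f-f\|\ge\frac{\|w_{\lambda_0}\|-\|b_{\lambda_0}\|}{\sqrt n}\ge\frac{V(\lambda_0)^{1/2}-C\lambda_0^{-1/2}}{\sqrt n}-Ca .$$

Since $V(\lambda_0)\asymp n$, $n\lambda_0\to\infty$ and $a\to0$, the right-hand side stays bounded away from zero. □

*Proof of Theorem 2.* We show that the rule recovers a large component in one further singular direction. The data distribution changes only by a bounded amount when this component is removed, so the rule also produces a large estimate with positive probability in its absence.

For multiples $m$ of 4, put $q_m=\min_{m/2\le j\le m}s_j/s_{j+1}$. Then $q_m\to\infty$. Choose a subsequence such that the intervals $[m/2,m+1]$ are disjoint and $\sum q_m^{-1/2}\le1/2$. Define

$$f=\sum_m\sum_{i=0}^{m/4}q_m^{-1/4}2^{-i/2}u_{m-i},\qquad\text{so that }\|f\|\le1 .$$

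For large $m$ in the subsequence, write $s=s_{m+1}$, $u=u_{m+1}$ and $q=q_m$. Let $\alpha$ be the largest power of two not exceeding $10^{-6}s$, and let $\lambda_0$ be the power of two in $[8s,16s)$. Take

$$n=\big\lceil2/(s\min\{\delta,10^{-6}\})\big\rceil .$$

Superexponential decay gives $V(\alpha)\le2/s$. Hence $\alpha$ is admissible and $D\le1$.

Suppose first that the true solution is $f^*=f+au$, with a large constant $a$. Since $\kappa_f(\lambda_0)\to0$, Lemma 2 gives $\langle b_{\lambda_0},u\rangle\ge\sqrt n\,a/4$. Therefore

$$\|b_\lambda\|^2_{S_\alpha}\ge nsa^2/32\quad(\lambda\ge\lambda_0),\qquad\beta(\alpha)\le4\cdot10^{-6}nsa^2 . \tag{26}$$

Put $s_0=1$. For $2\le l\le m$ and $\alpha\le\lambda\le s_{m-l}$, we have $G_\alpha(\lambda)\le Cl$. The variable $W(\lambda)$ is nonnegative and increasing in $\lambda$, with conditional mean $\hat G_\alpha(\lambda)$. Apply Markov's inequality with exceptional probabilities $\eta/l^2$. It is then likely that

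$$W(\lambda)\le Cl^3\qquad(2\le l\le m,\ \alpha\le\lambda\le s_{m-l}). \tag{27}$$

If $a$ is large enough, (19), (26) and (27) show that $J(\lambda)>J(\alpha)$ for $\lambda_0\le\lambda\le s_{m-2}$.

Now let $s_{m-l+1}<\lambda\le s_{m-l}$ with $l\ge3$, and put

$$i=\lfloor\min\{l-1,m/2\}/2\rfloor\ge\max\{1,\lfloor l/4\rfloor\}.$$

Then $s_{m-i}/\lambda\le q^{-i}$ and $s_{m-i}\ge q^{i+1}s$. For large $m$, Lemma 2(iii) gives

$$\langle r_\lambda f^*,u_{m-i}\rangle\ge q^{-1/4}2^{-i/2}-(1+a)\sqrt2\,q^{-i/2}\ge\tfrac12q^{-1/4}2^{-i/2}.$$

It follows that $\|b_\lambda\|^2_{S_\alpha}\ge(q/2)^i$. As $q\to\infty$, this exceeds any fixed multiple of $l^3$, uniformly in $l$. So $J(\lambda)>J(\alpha)$ for these $\lambda$ as well, and $\hat\lambda<\lambda_0$.

By (2) and Lemma 1(i), $\langle h_{\lambda_0}u,u\rangle\ge1-\lambda_0\langle S_{\lambda_0}^{-1}u,u\rangle\ge1/30$. Since $\|\hat f_\lambda\|$ decreases in $\lambda$, Lemma 3 gives

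$$\|\hat f\|\ge\|\hat f_{\lambda_0}\|\ge a/30-1-C\ge2$$

for $a$ large enough. Thus $P_{f^*}\{\|\hat f\|\ge2\}\ge1/2$.

For Gaussian errors, $|Ku|\le1$ and $E(Ku)(X_1)^2=s$ imply

$$E_f\Big(\frac{dP_{f^*}}{dP_f}\Big)^2=\Big(E\,e^{a^2(Ku)(X_1)^2}\Big)^{2n}\le\exp\big(2nse^{a^2}\big).$$

This is bounded in $m$. By the Cauchy–Schwarz inequality, $P_f\{\|\hat f\|\ge2\}\ge c$ along the subsequence. Since $\|f\|\le1$, the theorem follows. □

*Proof of Theorem 3(ii).* In both cases below, $f=au_m\in\mathcal F$ with $s=s_m$ and $a=Rs^\nu$, and $\lambda_0$ is the power of two in $[8s,16s)$.

*Case 1: (7) holds and (8) fails.* By Remark 1, (5) holds and (6) fails. Let $s$ run through the sequence of Lemma 5(ii). Fix a large $L$ and take $n=\lceil V(s)/(La^2)\rceil$. Then $\Gamma(s)=o(nsa^2)$, and eventually

$$\rho_n\le a^2+A(s)/n\le2a^2 .$$

Let $\alpha$ be the largest power of two not exceeding $10^{-6}s$. It is admissible for small $s$, and (26) holds by Lemma 2. By (12),

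$$G_\alpha(\infty)+\log^2(2/\alpha)\le C\Gamma(s).$$

So (18) gives $\hat\lambda<\lambda_0$. Since $sV(s)\to\infty$, Lemma 3 gives $\|w_{\hat\lambda}\|\ge V(s)^{1/2}/17$. Hence

$$\|\hat f-f\|\ge\big(\sqrt{L/2}/17-1\big)a ,$$

and $L$ is arbitrary.

*Case 2: (7) fails.* Let $L\ge\max\{2,\sup_js_j/s_{j+1}\}$ be an integer. We first find $m\le m'$ with

$$s_{m'+1}\le s_m/L,\qquad\sum_{j\le m'}s_m/s_j\le m/L^2 . \tag{28}$$

Choose $l$ with $s_l/s_{2l}>L^{24L^3}$. Then $(s_{2l},s_l]$ contains $4L^3$ disjoint intervals of the form $(xL^{-6},x]$. One of them contains at most $l/(2L^3)$ eigenvalues. For this interval, pick $s_m\in(xL^{-5},xL^{-4}]$, and let $m'$ be the number of eigenvalues exceeding $s_m/L$. Then $m>l$, and the sum in (28) is at most $2lL^{-4}+l/(2L^2)\le m/L^2$.

Now let $L\to\infty$ and take $n=\lceil m/(Lsa^2)\rceil$. By (28), $m\ge L^2$, so $nsa^2\asymp m/L\to\infty$. Also

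$$\rho_n\le a^2(L^{-2\nu}+L^{-1})=o(a^2).$$

It suffices to show that $\|\hat f-f\|\ge a/2$ is likely.

Consider first $\lambda\ge\lambda_0$. The variable $\langle Su_m,u_m\rangle$ has mean $s$ and variance at most $s/n$, so it is likely to be at most $2s$. Then

$$\langle b_\lambda,u_m\rangle\ge\tfrac34\sqrt n\,a,\qquad\sum_{\lambda\ge\lambda_0}E_X\langle w_\lambda,u_m\rangle^2\le\sum_{\lambda\ge\lambda_0}\frac{2s}{\lambda^2}\le\frac1s=o(na^2).$$

So it is likely that every $\lambda\ge\lambda_0$ has error at least $a/2$.

For the remaining parameters, let $\alpha$ be the smallest grid point with $\alpha\ge\lambda_0$ and $V(\alpha)\le100na^2$. It is admissible because $a\to0$.

If $\alpha>\lambda_0$, then $V(\alpha)>25na^2$, and Lemma 3 gives $\|w_\alpha\|\ge2\sqrt n\,a$. Every $\lambda\le\alpha$ then has error at least $a$.

If $\alpha=\lambda_0$, then $D$, $\beta(\alpha)$ and $\|b_1\|^2_{S_\alpha}$ are at most $Cm/L$. The bound on $s_j/s_{j+1}$ gives $\log(2n\alpha)\le Cm$. By Lemma 1(i), $\hat s_j\ge s/2$ for $j\le m$, so $\hat G_\alpha(1)\ge cm-1$. Adding (16) and (17), the latter at the grid point 1, yields

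$$J(\lambda)-J(1)\ge cm-Cm/\sqrt L-C>0\qquad(\lambda\le\lambda_0).$$

Hence $\hat\lambda>\lambda_0$, and the error is again at least $a/2$. □

### 2.6 Consequences and examples

If the ratios of consecutive eigenvalues are monotone, the regularity condition (5) need not be assumed.

**Corollary 1.** *Let the errors be Gaussian, and let $s_{j+1}/s_j$ be eventually monotone. Then (4) converges in probability for every $f^\dagger$ if and only if (6) holds.*

*Proof.* If the ratios tend to zero, then (6) fails at $\lambda=2s_j$ for large $j$, and Theorem 2 applies.

Otherwise the gaps $\log(s_j/s_{j+1})$ are bounded, and they are eventually either nonincreasing or bounded away from zero. Take $C_0$ large. In both cases, an interval $[t,C_0t]$ with $t\ge C_0\lambda$ contains at most a constant times as many eigenvalues as $[\lambda,C_0\lambda]$. Summing a geometric series gives (5), and Theorem 1 applies. □

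**Corollary 2.** *In the following examples, let $\mu$ have a density bounded above and away from zero, and scale $K$ so that $\|k_x\|\le1$.*

*(i) Let $(Kf)(x)=\int_0^x\mathbf k(x,\tau)f(\tau)\,d\tau$ on $L^2(0,1)$, where $\mathbf k\in C^1([0,1]^2)$ does not vanish on the diagonal. Then (4) converges in probability for every $f^\dagger$. Under (10), $\|\hat f-f^\dagger\|^2=O_P(n^{-4\nu/(4\nu+3)})$ uniformly on $\mathcal F$.*

*(ii) Let $Kf$ be the Poisson integral of an $L^2$ function on the unit circle, observed on a concentric circle of radius $\varrho\in(0,1)$. Then (4) converges in probability for every $f^\dagger$, but it is not order optimal for any $\nu$ and $R$.*

*(iii) Let $Kf$ be the solution at time $\tau>0$ of the Dirichlet heat equation on $(0,\pi)$ with initial value $f\in L^2(0,\pi)$. For Gaussian errors, (4) fails to converge in probability for some $f^\dagger$.*

*Proof.* The density changes the $s_j$ only by bounded factors. In (i), $K$ is the integration operator composed with a boundedly invertible Volterra operator of the second kind, so $s_j\asymp j^{-2}$. In (ii), $s_j\asymp\varrho^{\,j}$. In (iii), $s_j\asymp e^{-2\tau j^2}$. Apply Theorems 1–3. □

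## 3 Conclusions and Remarks

Under the stated regularity assumptions, the singular values alone decide whether splitting the sample regularizes and whether it attains the optimal order. The rule needs no knowledge of the noise level, the design distribution or the smoothness of the solution. Where it diverges, the fault lies with the rule: by Lemmas 2 and 3, every a priori choice from $\Lambda_n$ with $\lambda\to0$ and $V(\lambda)/n\to0$ converges, whatever the spectrum.

All results concern convergence in probability, a single split into equal halves, and the grid $\Lambda_n$. Convergence in squared mean and multi-fold cross-validation with refitting remain to be studied. Theorems 1 and 2 do not decide irregular spectra that violate (5) without decaying superexponentially. Finally, the partitioning method of [9] is not of the form (3), so the choice of its partition by sample splitting is not covered here.
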